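# Memory, Entropy, and Optimality Equations for Robust MDPs Beyond Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust Bellman equation can miss the value of a robust Markov decision process (RMDP) when the controller remembers more than the adversary and cannot randomize freely. Wang, Si, Blanchet, and Zhou exhibited this failure and asked which optimality equations, if any, take its place. We find such equations for long horizons.

We give the adversary $N$ memory states, which interpolates between Markov and history-dependent adversaries. For communicating S-rectangular models with arbitrary compact action sets, we determine the limit of the normalized max-min value as the discount factor $\gamma\to1$, for every growth rate of $N$. The limit is governed by a robust Bellman equation that pays the controller a price per unit of entropy. If $c(z)$ is the least price at which this equation has gain $z$, then holding the controller to the level $g$ takes $\log N\sim(1-\gamma)^{-1}\int_g^{g^*}dz/c(z)$. Here $g^*$ is the smaller of two Bellman gains.

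Against a Markov adversary, the value is $g^*/(1-\gamma)$ up to a logarithmic term. In particular, one unavoidable source of noise lets a deterministic controller match a randomized one. We show that this conclusion also holds without rectangularity, and we construct policies that attain these values.

## 1 Introduction

Distributionally robust reinforcement learning (DRRL) models a shift in the environment as the move of an adversary. Nearly all of its algorithms solve a robust Bellman equation, so they rely on the dynamic programming principle (DPP). Wang et al. [17] determined when the DPP holds, according to the information available to each player and the convexity of the action sets. Their classification leaves two difficulties.

1. **No equation where the DPP fails.** Many applications, such as treatment planning, require deterministic decisions. Many environments drift over time without reacting to the controller's past. A deterministic history-dependent controller facing a Markov adversary is therefore a natural model, and it violates the DPP. To our knowledge, neither its value nor a near-optimal policy has been identified.

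2. **No scale between the adversary classes.** A Markov adversary remembers nothing, and a history-dependent adversary remembers everything. An environment with a hidden state lies in between. It is not known how large that state must be before the pessimistic history-dependent value becomes the right one.

We resolve both in the long-horizon regime. The value is set by the entropy that the controller can force the environment to produce, measured against the memory available to record it.

### 1.1 Results and Methodology

Let $\mathcal Q$ be the controller's set of action distributions, and let $\mathcal P_s$ be the adversary's action set at state $s$. Our main object is the equation

$$
G(c)+w(s)=\max_{\phi\in\mathcal Q}\min_{p\in\mathcal P_s}\Big\{E_{\phi,p}[r(s,A_0)+w(X_1)]+c\,\mathrm{Ent}(\phi,p)\Big\},
$$

where $\mathrm{Ent}(\phi,p)$ is the Shannon entropy of the action and the next state. Let $\bar g$ be the usual robust gain of a controller who may use the convex hull of $\mathcal Q$, and put $g^*=\min\{\bar g,G(\infty)\}$. Table 1 summarizes the limits. The function $V$ in the table is given by an explicit integral, and it solves

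$$
V(\beta)=G(-V'(\beta)),\qquad V(0)=g^*.
$$

**Table 1.** History-dependent controller versus S-rectangular adversaries.

| Adversary | Limit of the normalized value | Reference |
|---|---|---|
| History-dependent | $G(0)$ | DPP of [17] |
| $N$ states, $(1-\gamma)\log N\to\beta$ | $V(\beta)$ | Corollary 1.1 |
| Markov, or $(1-\gamma)\log N\to0$ | $g^*$ | Corollary 1.2 |

For a deterministic controller, $G(0)$ is the gain of the SA-rectangular marginalization, and $\bar g$ is the randomized S-rectangular gain. Thus, in a noisy model, the adversary's memory moves the value continuously between the two standard notions of rectangularity.

Theorem 2 extends the Markov case to general-rectangular ambiguity sets. Theorem 3 gives a Bellman equation on an augmented state that needs no communication assumption, for models in which a transition reveals its own probability.

The proofs rest on three observations.

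**Tracking.** At each time, at most $N$ histories have probability at least $1/N$. An adversary with about $N$ states can follow all of them, and so it knows the controller's next decision on each.

**Rounding.** Once the history is much less likely than $1/N$, a fixed and public function of the history works as a randomizing device against every $N$-state adversary.

**Certification.** The controller does not see the adversary's kernels, so it does not know how likely its history is. The equation above shows that a shortfall in reward certifies that the history has become unlikely. This tells the controller when to start rounding.

### 1.2 Literature Review

The DPP for rectangular RMDPs goes back to Iyengar [9], Nilim and El Ghaoui [14], and Wiesemann et al. [21]. The last of these shows that S-rectangular problems may need randomized policies. Wang et al. [17] treat asymmetric information and pose the question studied here. Wang and Si [18] study constant-gain robust Bellman equations.

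Later work on the failure of the DPP concerns time-homogeneous adversaries. For these, Wang and Si [19] identify the optimal gain under weak communication, and [15] develops a Bayesian formulation. Suilen and Pérez [16] prove that the exact non-rectangular problem is undecidable. A controller facing such an adversary can learn a fixed kernel. A Markov adversary offers no fixed kernel to learn.

Using external noise in place of randomization is the classical idea of purification [4, 2], developed for atomless MDPs in [6]. Our rounding theorem combines it with the counting argument for extractors from small-space sources in Kamp et al. [11]. That public noise can defeat an opponent of limited memory is the premise of Maurer's bounded-storage model [12].

The closest value formulas come from repeated games with bounded complexity or bounded entropy [3, 13, 8, 7]. In particular, Gossner and Tomala [7] use strategies that first accumulate entropy and then spend it. In [8, 7] the noise is private and the opponent has unlimited memory, so entropy is consumed at a steady rate. Here the noise is public, both players control it through a state, and the entropy is paid for once. Entropy bonuses have also been related to robustness through reward perturbations [5], which is a different mechanism.

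We also borrow three standard devices: the Markov projection used in [17, Theorem 4], promised values [1], and the performance difference identity [10].

### 1.3 Remark on Paper Organization

Section 2 defines the model. Section 3 states the optimality equations and the main results. Section 4 constructs the policies, and Section 5 concludes. All proofs are in the appendices.

## 2 Robust MDPs: Construction and Definitions

Let $S$ and $A$ be finite, with $n:=|S||A|\ge2$, and let $r:S\times A\to[0,1]$. We write $\lambda=1-\gamma$ and $r_t=r(X_t,A_t)$. Logarithms are natural, and $\gamma^\infty=0$.

### 2.1 Controller's Policy

Let $\mathcal Q$ be a nonempty compact set of distributions on $A$, and let $\bar{\mathcal Q}$ be its convex hull. A policy $\pi\in\Pi_{\mathrm H}(\mathcal Q)$ assigns an element of $\mathcal Q$ to every history $H_t=(X_0,A_0,\dots,X_t)$. The controller is *deterministic* when $\mathcal Q$ is the set of point masses.

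### 2.2 Adversary's Policy

For each $s$, let $\mathcal P_s$ be a nonempty compact set of families $p=(p_a)_{a\in A}$ of distributions on $S$. A history-dependent adversary $\kappa\in\mathrm K_{\mathrm H}$ assigns an element $p\in\mathcal P_{X_t}$ to every history $H_t$. The next state is then drawn from $p_{A_t}$.

**Definition 1 ($N$-state adversary).** An adversary in $\mathrm K_N$ has a memory $M_t\in\{1,\dots,N\}$, with $M_0=1$. It plays $\kappa_t(M_t,X_t)\in\mathcal P_{X_t}$ and updates $M_{t+1}=f_t(M_t,X_t,A_t,X_{t+1})$. The maps $\kappa_t$ and $f_t$ are arbitrary.

The class $\mathrm K_1$ is the Markov class of [17], and $\mathrm K_N\subset\mathrm K_{\mathrm H}$. Randomizing $\kappa_t$ or $f_t$ gives a mixture of such adversaries, so it does not lower the worst-case value. Hence $\mathrm K_N$ also covers time-varying partially observed environments with $N$ hidden states.

### 2.3 The Max-Min Control Problem

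Define

$$
v(s,\pi,\kappa)=E_s^{\pi,\kappa}\sum_{t\ge0}\gamma^tr_t,\qquad
v_\gamma(s,N)=\sup_{\pi\in\Pi_{\mathrm H}(\mathcal Q)}\ \inf_{\kappa\in\mathrm K_N}v(s,\pi,\kappa).
$$

The adversary is chosen with full knowledge of $\pi$.

Under $E_{\phi,p}$, the pair $(A_0,X_1)$ has law $\phi(a)p_a(s')$. Let $u^*$ solve the robust Bellman equation

$$
u(s)=\max_{\phi\in\mathcal Q}\min_{p\in\mathcal P_s}E_{\phi,p}[r(s,A_0)+\gamma u(X_1)],\tag{2.1}
$$

and let $\bar u$ solve it with $\bar{\mathcal Q}$ in place of $\mathcal Q$.

We use two facts from [17, Theorems 1, 4 and 5]. A stationary rule attaining the maximum in (2.1) guarantees the solution against every $\kappa\in\mathrm K_{\mathrm H}$. If the controller's set is convex, the solution is also the max-min value against $\mathrm K_1$. Therefore

$$
u^*(s)\le v_\gamma(s,N)\le\bar u(s).\tag{2.2}
$$

Finally, let $\ell=-\log(\phi(A_0)p_{A_0}(X_1))$ be the *surprisal* of one step, so that $\mathrm{Ent}(\phi,p)=E_{\phi,p}\ell\in[0,\log n]$. Let $\ell_t$ be the surprisal of step $t$, and put $L_t=\sum_{i<t}\ell_i$. The realized history $H_t$ has probability $e^{-L_t}$.

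## 3 Optimality Equations

### 3.1 The Entropy-Priced Bellman Equation

**Assumption 1 (Communication).** There is $D<\infty$ with the following property. For every $x\in S$, some rule $\Delta^x:S\to\mathcal Q$ reaches $x$ in expected time at most $D$, from every state and against every $\kappa\in\mathrm K_{\mathrm H}$.

This is a finite-diameter condition of the kind used for stochastic games [20]. It is stronger than communication of each kernel separately. It holds, for example, if $\mathcal Q$ contains the point masses and all kernels have the support of one communicating MDP.

**Definition 2.** The *entropy-priced* equation at price $c\ge0$ and the *convexified* equation are

$$
G(c)+w_c(s)=\max_{\phi\in\mathcal Q}\min_{p\in\mathcal P_s}E_{\phi,p}[r(s,A_0)+c\ell+w_c(X_1)],\tag{3.1}
$$

$$
\bar g+\bar w(s)=\max_{\phi\in\bar{\mathcal Q}}\min_{p\in\mathcal P_s}E_{\phi,p}[r(s,A_0)+\bar w(X_1)].\tag{3.2}
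$$

**Proposition 1.** Under Assumption 1, these equations have solutions with $0\le w_c\le D(1+c\log n)$ and $0\le\bar w\le D$. The gains are unique, $G$ is continuous and nondecreasing, and $0\le G(0)\le\bar g\le1$. Moreover,

$$
\|u^*-G(0)/\lambda\|_\infty\le D,\qquad\|\bar u-\bar g/\lambda\|_\infty\le D.
$$

We fix such a $w_c$ for each $c$, and a rule $\Delta_c:S\to\mathcal Q$ attaining the maximum in (3.1).

Let $G(\infty)=\sup_cG(c)$. Call the model *silenceable* if, for every $s$ and $\phi\in\mathcal Q$, some $p\in\mathcal P_s$ has $\mathrm{Ent}(\phi,p)=0$.

**Proposition 2.** Let Assumption 1 hold. If the model is not silenceable, then $G(\infty)=\infty$. If it is, then $G(c)=G(\infty)$ for all large $c$, and $G(\infty)$ is the unique gain of the deterministic mean-payoff equation

$$
g+w(s)=\max_{\phi\in\mathcal Q}\ \min_{p\in\mathcal P_s:\ \mathrm{Ent}(\phi,p)=0}E_{\phi,p}[r(s,A_0)+w(X_1)].\tag{3.3}
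$$

In that case, (3.3) has a solution with $0\le w\le D$.

### 3.2 Max-Min Values for Every Memory Size

Set

$$
g^*=\min\{\bar g,G(\infty)\},\qquad c(z)=\min\{c\ge0:G(c)\ge z\},\qquad c^*=c(g^*).
$$

By the two propositions, $0<c(z)\le c^*<\infty$ and $G(c(z))=z$ for $z\in(G(0),g^*]$. For $g$ in this interval, define

$$
I(g)=\int_g^{g^*}\frac{dz}{c(z)}.
$$

Our main result says that $I(g)/\lambda$ is the memory, in nats, that the adversary needs to hold the controller to the level $g$.

**Theorem 1 (Memory–Entropy Law).** Let Assumption 1 hold. For all $s$, $\gamma$ and $N$,

$$
G(0)/\lambda-D\le v_\gamma(s,N)\le g^*/\lambda+D.\tag{3.4}
$$

Moreover, for every $g_0\in(G(0),g^*]$ and $\varepsilon\in(0,1]$, there is a constant $C$ such that the following hold for all $s$, $\gamma$, $N$ and $g\in[g_0,g^*]$.

1. If $(1+\varepsilon)\lambda\log N\le I(g)$, then $v_\gamma(s,N)\ge g/\lambda-C\log(2/\lambda)$.
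2. If $\lambda\log N\ge(1+\varepsilon)I(g)$, then $v_\gamma(s,N)\le g/\lambda+C\log(2/\lambda)$.

The proof is in Appendix C. For $\beta\in[0,\infty]$, define

$$
V(\beta)=\inf\{g\in(G(0),g^*]:I(g)\le\beta\},
$$

with $V\equiv G(0)$ if $g^*=G(0)$. Differentiating the inverse of $I$ gives $V=G(-V')$ at all but countably many points.

**Corollary 1.1.** Under Assumption 1, if $\lambda\log N_\gamma\to\beta\in[0,\infty]$ as $\gamma\to1$, then $\lambda v_\gamma(s,N_\gamma)\to V(\beta)$.

**Corollary 1.2.** Under Assumption 1, suppose that $\lambda\log N_\gamma\to0$. For every $\varepsilon>0$ there is $C$ such that, for $\gamma$ near $1$,

$$
\Big|v_\gamma(s,N_\gamma)-\frac{g^*}{\lambda}+c^*\log N_\gamma\Big|\le\varepsilon\log N_\gamma+C\log\frac2\lambda.
$$

In particular, the value against a Markov adversary is $g^*/\lambda+O(\log(1/\lambda))$.

The price $c^*$ is thus an exchange rate. In this range, each nat of adversarial memory costs the controller $c^*$ units of reward.

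**Example 1 (Matching pennies with a costly coin).** Let $S=\{0,+,-\}$, and let the controller be deterministic. The states $+$ and $-$ pay $1$ and $0$, and both return to $0$. At state $0$, the actions $a_1,a_2,a_3$ pay $1,1,0$. They lead to $+$ with probabilities $x$, $1-x$ and $x'$, and otherwise to $-$. The adversary chooses $(x,x')\in[0,1]\times[1/4,3/4]$.

Let $h$ be the entropy of a Bernoulli$(1/4)$ variable. Averaging over two-step cycles gives

$$
G(c)=\max\Big\{\frac12,\ \frac18+\frac{ch}2\Big\},\qquad g^*=\bar g=\frac34,\qquad
V(\beta)=\max\Big\{\frac12,\ \frac{1+5e^{-2\beta/h}}8\Big\}.
$$

Against a Markov adversary, (2.1) predicts $1/2$, while the true limit is $3/4$. As the memory grows, the controller must toss the coin $a_3$ for longer, until doing so no longer pays.

**Remark 1.** For $N=1$, Assumption 1 cannot be weakened to solvability of (3.1) and (3.2). In the counterexample of [17, Section 5.3], both equations are solvable and $G$ is constant. Yet a single coin toss at a transient initial state lets the controller attain $\bar g>G(\infty)$.

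### 3.3 General-Rectangular Adversaries

Let $\mathcal P$ be any nonempty compact set of transition kernels. Let $\mathcal P_s$ be its marginals, and define $G$ from them. Let $\mathrm K(\mathcal P)$ be the class of Markov adversaries that choose a sequence of kernels in $\mathcal P$. Write $v^{\mathcal P}_\gamma(s)$ and $\bar v^{\mathcal P}_\gamma(s)$ for the max-min values of $\Pi_{\mathrm H}(\mathcal Q)$ and $\Pi_{\mathrm H}(\bar{\mathcal Q})$ against this class.

**Theorem 2.** If the marginals satisfy Assumption 1, there is $C$ such that, for all $s$ and $\gamma$,

$$
\Big|v^{\mathcal P}_\gamma(s)-\min\{\bar v^{\mathcal P}_\gamma(s),\ G(\infty)/\lambda\}\Big|\le C\log(2/\lambda).
$$

If the model is not silenceable, the same holds for time-homogeneous adversaries over $\mathcal P$.

Thus, if a single state-action pair is noisy under every kernel, a deterministic controller loses only a logarithmic amount to a randomized one. This holds however the ambiguity is coupled across states.

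### 3.4 A Dynamic Programming Principle Without Communication

Call the model *revealing* if, for each $(s,a,s')$, all nonzero values of $p_a(s')$ over $p\in\mathcal P_s$ coincide. The transitions of any finite stochastic game have this form once the state records the opponent's last action. In a revealing model, the controller can compute $L_t$.

Let $U$ be the unique bounded function on $S\times\mathbb R$ such that $U(s,b)=\bar u(s)$ for $b<0$ and

$$
U(s,b)=\sup_{\phi\in\mathcal Q}\inf_{p\in\mathcal P_s}E_{\phi,p}[r(s,A_0)+\gamma U(X_1,b-\ell)],\qquad b\ge0.\tag{3.5}
$$

Existence and uniqueness follow by contraction. For a sufficiently large absolute constant $C_0$, put

$$
m(N,\varepsilon)=\log N+\log\log(3N)+C_0\log\frac n{\varepsilon\lambda}.\tag{3.6}
$$

**Theorem 3.** In every revealing model, for all $s$, $\gamma$, $N\ge2$ and $\varepsilon\in(0,1]$,

$$
U(s,m(N,\varepsilon))-\varepsilon\le v_\gamma(s,N)\le U(s,\log(N-1)).
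$$

Adding the surprisal to the state therefore restores the DPP, up to a logarithmic shift in the memory budget. Theorems 2 and 3 are proved in Appendix D.

## 4 Asymptotically Optimal History-Dependent Control

### 4.1 Rounding a Randomized Policy

Let $\bar\pi\in\Pi_{\mathrm H}(\bar{\mathcal Q})$ take values in $\mathcal Q$ before a stopping time $\tau$. At each history from $\tau$ onward, write the decision of $\bar\pi$ as a finite mixture of elements of $\mathcal Q$. Draw one of them according to its weight, independently across histories. We call the resulting policy $\pi\in\Pi_{\mathrm H}(\mathcal Q)$ a *rounding* of $\bar\pi$.

The draws are made once, before play, and the adversary sees all of them.

**Theorem 4 (Purification).** Fix $s$, $\varepsilon\in(0,1]$ and a nonempty class $\mathrm K\subset\mathrm K_N$. Let

$$
\delta=\sup_{\kappa\in\mathrm K}P_s^{\bar\pi,\kappa}\big(\tau<\infty,\ L_\tau<m(N,\varepsilon)\big).
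$$

With probability at least $1-e^{-1/\lambda}$ over the draws,

$$
\sup_{\kappa\in\mathrm K}|v(s,\pi,\kappa)-v(s,\bar\pi,\kappa)|\le\varepsilon+\delta/\lambda.
$$

The theorem needs neither rectangularity nor communication.

**Remark 2 (Use in DRRL).** Suppose that all transition probabilities are at most $1-\eta$. Then $L_t\ge\eta t$, so $\tau=\lceil m(N,\varepsilon)/\eta\rceil$ gives $\delta=0$. After this logarithmic delay, the randomized output of any DRRL algorithm can be run deterministically. The rounding uses no further knowledge of the ambiguity set.

**Remark 3 (Description length).** The proof uses only a moment of order $\nu$ at each of $T$ times, where $\nu$ and $T$ are polynomial in $N$, $n$, $1/\lambda$ and $1/\varepsilon$. It therefore suffices that the draws be independent across times and $\nu$-wise independent at each time. For dyadic mixture weights, one polynomial hash function per time step replaces the table of draws.

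### 4.2 Harvesting Entropy

The following policy decides when to start rounding. Its variable $y_t$ is the normalized reward still needed to reach the target $z_0$.

> **Policy 1 (Harvest-then-Round)**
>
> **Input:** Prices $c_1,\dots,c_k>0$; levels $0\le z_0<z_1\le\dots\le z_k\le1$ with $z_j\le G(c_j)$ for $j\ge1$; a continuation policy in $\Pi_{\mathrm H}(\bar{\mathcal Q})$.
>
> 1. Set $y_0=z_0$ and $y_{t+1}=(y_t-\lambda r_t)/\gamma$. Let $\sigma_j$ be the first time at which $y_t\ge z_j$, and let $\tau=\sigma_k$.
> 2. For $\sigma_{j-1}\le t<\sigma_j$, play $\Delta_{c_j}(X_t)$.
> 3. From time $\tau$ onward, play a rounding of the continuation policy.

**Proposition 3.** Let Assumption 1 hold, and fix the prices and a number $\rho>1$. There is $C$ such that the following hold for all $\gamma\ge1/2$, all admissible levels, and all $\kappa\in\mathrm K_{\mathrm H}$.

1. On every path, $\sum_{t<\tau}\gamma^tr_t+\gamma^\tau z_k/\lambda\ge z_0/\lambda-2$.
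2. With probability at least $1-k\lambda$, either $\tau=\infty$ or

$$
L_\tau\ge\sum_{j=1}^k\frac{z_j-z_{j-1}}{\rho c_j\lambda}-C\log\frac2\lambda.\tag{4.1}
$$

The adversary must therefore either concede the target or produce enough surprisal for Theorem 4 to apply. Theorem 4 and Proposition 3 are proved in Appendix B.

For fixed $N$, the proof of Theorem 1 gives a policy within $O(\log(1/\lambda))$ of the unnormalized optimum. In particular, that policy is asymptotically optimal in the sense of [17].

## 5 Conclusion and Future Works

When a history-dependent controller faces an adversary of limited memory, the long-horizon value of a communicating RMDP is determined by the convexified and entropy-priced Bellman equations. Three questions remain.

- We do not treat Markov controllers facing time-homogeneous adversaries. Is there an optimality equation for that case?
- Theorem 2 reduces a general-rectangular problem to its randomized version. Which equation characterizes the latter?
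- Is the logarithmic error term necessary when $N=1$?

# Appendices

## A Proofs of Auxiliary Results

We use three elementary facts.

**Hitting.** Let $b\ge0$, and suppose that $f(s)\ge\min_{p\in\mathcal P_s}E_{\Delta^x(s),p}f(X_1)-b$ for all $s$. Then

$$
f(s)\ge f(x)-bD\quad\text{for all }s.\tag{A.1}
$$

Indeed, $f(X_t)-bt$ is a supermartingale under $\Delta^x$ and the minimizing kernel. Apply optional stopping at the hitting time of $x$.

**Comparison.** Let $\mathcal T$ be a monotone operator on $\mathbb R^S$ that commutes with adding constants. If $\mathcal Tw\ge g+w$ and $\mathcal Tw'\le g'+w'$, then $g\le g'$. To see this, evaluate both inequalities at a maximizer of $w-w'$.

**Summation by parts.** If $0\le w\le W$, then for all $t_1\le t_2\le\infty$,

$$
\sum_{t_1\le t<t_2}\gamma^t\big(w(X_t)-w(X_{t+1})\big)\le\gamma^{t_1}W.\tag{A.2}
$$

This holds because every value other than $w(X_{t_1})$ has a nonpositive coefficient.

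### A.1 Proof of Proposition 1

Let $\mathcal T_c$ be the operator on the right of (3.1), and put $b=1+c\log n$. The contraction $u\mapsto\mathcal T_c(\gamma u)$ has a fixed point with $0\le u\le b/\lambda$. For every $x$,

$$
u(s)\ge\min_pE_{\Delta^x(s),p}[\gamma u(X_1)]\ge\min_pE_{\Delta^x(s),p}u(X_1)-b.
$$

By (A.1), $w=u-\min u$ takes values in $[0,bD]$. It satisfies $\lambda\min u+w=\mathcal T_c(\gamma w)$. A subsequential limit as $\gamma\to1$ solves (3.1), with gain in $[0,b]$. The same argument applies to (3.2).

Comparison gives uniqueness of the gains and $G(0)\le\bar g$. For $c\le c'$ we have $\mathcal T_c\le\mathcal T_{c'}\le\mathcal T_c+(c'-c)\log n$. Comparison then gives $0\le G(c')-G(c)\le(c'-c)\log n$.

Since $w_0\ge0$, the function $f=G(0)/\lambda+w_0$ satisfies $\mathcal T_0(\gamma f)\le f$. Iterating gives $u^*\le f$. Replacing $w_0$ by $w_0-D\le0$ reverses both inequalities. This proves the bound on $u^*$, and the bound on $\bar u$ follows in the same way. ∎

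### A.2 Proof of Proposition 2

Suppose that the model is not silenceable. By compactness, there are $x$, $\phi\in\mathcal Q$ and $h>0$ such that $\mathrm{Ent}(\phi,p)\ge h$ for all $p\in\mathcal P_x$. Applying (A.1) to $w_c$ with $b=G(c)$ gives $\min w_c\ge w_c(x)-G(c)D$. Equation (3.1) at $x$ gives $G(c)+w_c(x)\ge ch+\min w_c$. Hence $G(c)\ge ch/(1+D)\to\infty$.

Now suppose that the model is silenceable, so that $\mathcal Q$ consists of point masses. The argument of Appendix A.1 gives a solution $(g,w)$ of (3.3) with $0\le w\le D$. Comparison shows that $g$ is unique and that $G(c)\le g$ for all $c$.

Fix $s$ and a maximizing action $a$ in (3.3), and put $d(s')=g+w(s)-r(s,a)-w(s')$. If $p_a(s')=1$ for some $p\in\mathcal P_s$, then $d(s')\le0$. For every other $s'$, compactness bounds $p_a(s')$ away from $1$. Thus, for large $c$,

$$
d(s')\le-c\log p_a(s')\qquad\text{for all }s'\text{ and all }p\in\mathcal P_s.
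$$

Taking expectations gives $\mathcal T_cw\ge g+w$, so $G(c)\ge g$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

Write $m=m(N,\varepsilon)$, and set

$$
T=\Big\lceil\frac1\lambda\log\frac8{\varepsilon\lambda^2}\Big\rceil,\qquad
\alpha=\frac{\varepsilon\lambda}{8T},\qquad
\Lambda=TNn^2\log\frac{2nN}\alpha.
$$

We have $\log(2nN/\alpha)\le\log(3N)\,(1+\log(n/\alpha))$. Hence an absolute constant $C_0$ in (3.6) ensures that

$$
e^m\ge\frac{64e^2\Lambda}{\varepsilon^2\lambda^4}.\tag{B.1}
$$

**Step 1: Reduction to finitely many adversaries.** Partition $[0,1]$ into $\lceil|S|/\alpha\rceil$ equal intervals. Call two adversaries in $\mathrm K_N$ equivalent if, for all $t<T$, they have the same $f_t$ and corresponding entries of $\kappa_t$ lie in the same interval. Each of $f_t$ and $\kappa_t$ has $N|S|n$ entries, so there are at most $e^\Lambda$ classes.

Up to time $T$, equivalent adversaries have the same memory on the same history, and their transition laws differ by at most $\alpha$ in total variation. Under any policy, their values therefore differ by at most $T\alpha/\lambda+\gamma^T/\lambda\le\varepsilon/4$.

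Choose a representative in $\mathrm K$ from each class that meets $\mathrm K$. It suffices to prove the bound $\varepsilon/2+\delta/\lambda$ for the representatives.

**Step 2: Decomposition of the error.** Fix a representative $\kappa$. Let $q(h,a)\in[0,1/\lambda]$ be the discounted reward-to-go from history $h$ and action $a$ under $(\bar\pi,\kappa)$. It does not depend on the draws. Put

$$
\bar q(h)=\sum_a\bar\pi(a|h)q(h,a),\qquad\xi_h=\sum_a\pi(a|h)q(h,a)-\bar q(h).
$$

The variables $\xi_h$ are independent and centered, and $|\xi_h|\le1/\lambda$. Moreover,

$$
\xi_{H_t}=E^{\pi,\kappa}[r_t+\gamma\bar q(H_{t+1})-\bar q(H_t)\mid H_t].
$$

Let $\mathcal E_t$ be the set of histories of length $t$ on which $\tau\le t$ and $L_\tau\ge m$. This set does not depend on the draws either. Define

$$
\Xi_t=\sum_{h\in\mathcal E_t}P_s^{\pi,\kappa}(h)\,\xi_h.
$$

The two policies agree before $\tau$. On $\{\tau<\infty,\ L_\tau\ge m\}$, telescope the identity for $\xi_{H_t}$ from time $\tau$. On $\{\tau<\infty,\ L_\tau<m\}$, bound the difference of the continuation values by $1/\lambda$. This gives

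$$
|v(s,\pi,\kappa)-v(s,\bar\pi,\kappa)|\le\sum_{t\ge0}\gamma^t|\Xi_t|+\frac\delta\lambda.\tag{B.2}
$$

The terms with $t\ge T$ contribute at most $\gamma^T/\lambda^2\le\varepsilon/8$.

**Step 3: Concentration.** Condition on the draws at histories shorter than $t$. The weights in $\Xi_t$ are then fixed. Each is at most $e^{-m}$, and they sum to at most $1$. Their squares therefore sum to at most $e^{-m}$.

Let $\nu\in[3\Lambda,4\Lambda]$ be an even integer. By convexity, replacing each $\xi_h$ by an independent sign $\pm1/\lambda$ can only increase the $\nu$th moment. Khintchine's inequality then gives $E\,\Xi_t^\nu\le(\nu e^{-m}/\lambda^2)^{\nu/2}$. By Markov's inequality and (B.1),

$$
\Pr\big(|\Xi_t|>\varepsilon\lambda/4\big)\le\Big(\frac{16\nu e^{-m}}{\varepsilon^2\lambda^4}\Big)^{\nu/2}\le e^{-\nu}\le e^{-3\Lambda}.
$$

A union bound over all $t<T$ and all representatives has total probability at most $Te^{-2\Lambda}\le e^{-1/\lambda}$. Outside this event, (B.2) is at most $\varepsilon/4+\varepsilon/8+\delta/\lambda$ for every representative. ∎

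### B.2 Proof of Proposition 3

We first strengthen the Bellman inequality to an exponential one, at a slightly higher price.

**Lemma 1.** For $c'>c\ge0$, there is $\theta>0$ such that, for all $s$ and $p\in\mathcal P_s$,

$$
E_{\Delta_c(s),p}\,e^{\theta Y}\le1,\qquad Y:=G(c)-r(s,A_0)+w_c(s)-w_c(X_1)-c'\ell.
$$

*Proof.* Write $Y=d-c'\ell$. The function $d$ of $(s,A_0,X_1)$ takes finitely many values, which do not depend on $p$. Let $b\ge1$ bound $|d|$, and let $d_0>0$ be a lower bound on its positive values. Write $\mathrm{Ent}=\mathrm{Ent}(\Delta_c(s),p)$. By (3.1), $Ed\le c\,\mathrm{Ent}$.

Choose $h>0$ such that $(c+2b)h<d_0$ and $c'\log(1/h)\ge b$.

Suppose that $\mathrm{Ent}<h$. The most likely outcome $(A_0,X_1)$ has probability at least $e^{-\mathrm{Ent}}\ge1-h$. At that outcome, $d\le Ed+2bh<d_0$, so $d\le0$. Every other outcome has $\ell\ge\log(1/h)$, so $c'\ell\ge d$. Hence $Y\le0$ almost surely, and any $\theta$ works.

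Suppose instead that $\mathrm{Ent}\ge h$. Then $EY\le-(c'-c)h$ and $Y\le b$. Since $x\log^2x\le1$ on $(0,1]$, we also have $EY^2\le2b^2+2c'^2n$. For $\theta\le1/b$, the inequality $e^{\theta Y}\le1+\theta Y+\theta^2Y^2$ holds. A sufficiently small $\theta$, independent of $s$ and $p$, therefore gives $Ee^{\theta Y}\le1$. ∎

*Proof of Proposition 3.* For $t<\tau$ we have $y_t<1$, so

$$
y_{t+1}-y_t=\frac\lambda\gamma(y_t-r_t)\le\frac\lambda\gamma.
$$

Thus $z_j\le y_{\sigma_j}\le z_j+\lambda/\gamma$ whenever $\sigma_j<\infty$.

The recursion also gives $\sum_{i<t}\gamma^ir_i=(z_0-\gamma^ty_t)/\lambda$. Item 1 follows by taking $t=\tau$ when $\tau<\infty$, and by letting $t\to\infty$ otherwise.

For item 2, note that $y_t<z_j\le G(c_j)$ for $\sigma_{j-1}\le t<\sigma_j$. If $\sigma_j<\infty$, then

$$
\sum_{\sigma_{j-1}\le t<\sigma_j}(G(c_j)-r_t)\ge\frac\gamma\lambda\big(y_{\sigma_j}-y_{\sigma_{j-1}}\big)\ge\frac{z_j-z_{j-1}}\lambda-2.
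$$

Apply Lemma 1 with $c=c_j$ and $c'=\rho c_j$, and call the resulting constant $\theta_j$. The running product of $e^{\theta_jY}$ over the steps of stage $j$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it never exceeds $1/\lambda$, with probability at least $1-\lambda$. On that event, $\sigma_j<\infty$ implies

$$
\rho c_j\big(L_{\sigma_j}-L_{\sigma_{j-1}}\big)\ge\frac{z_j-z_{j-1}}\lambda-2-\|w_{c_j}\|_\infty-\frac1{\theta_j}\log\frac1\lambda.
$$

Divide by $\rho c_j$, sum over $j$, and take a union bound. ∎

## C Proof of Theorem 1

### C.1 The Bounds (3.4)

The lower bound and the upper bound $\bar g/\lambda+D$ follow from (2.2) and Proposition 1.

It remains to prove $v_\gamma(s,N)\le G(\infty)/\lambda+D$ in a silenceable model. Given $\pi$, let the adversary answer each decision of $\pi$ with a minimizer in (3.3). We call this *silent play*. It produces a single trajectory, so a Markov adversary can implement it. Along that trajectory,

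$$
r_t\le G(\infty)+w(X_t)-w(X_{t+1}).
$$

The bound follows from (A.2). ∎

### C.2 A Grid of Prices

Fix $g_0$ and $\varepsilon$, and put $\rho=\sqrt{1+\varepsilon}$. Let $c_j=c^*\rho^{j-k}$ for $0\le j\le k$. Since $G$ is continuous and $G(0)<g_0$, we can choose $k$ so that $G(c_0)<g_0$. Note that $G(c_k)=g^*$.

The constants below depend only on the model, $g_0$ and $\varepsilon$. We assume $\gamma\ge1/2$, since otherwise $v_\gamma(s,N)$ and $g/\lambda$ both lie in $[0,2]$.

### C.3 Proof of Item 1

Let $i\ge1$ be the least index with $G(c_i)\ge g$. Let $B=C_1\log(2/\lambda)$, with $C_1>0$ chosen below. If $g-\lambda B<0$, the claim is trivial.

Otherwise, run Policy 1 with prices $c_i,\dots,c_k$, initial level $g-\lambda B$, and subsequent levels $G(c_i),\dots,G(c_k)$. As the continuation, take a stationary rule that guarantees $\bar u$. Let $\bar\pi$ be this policy before rounding.

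Since $\bar u\ge g^*/\lambda-D$, item 1 of Proposition 3 gives

$$
v(s,\bar\pi,\kappa)\ge g/\lambda-B-2-D\qquad\text{for all }\kappa\in\mathrm K_{\mathrm H}.
$$

For $z\in(G(c_{j-1}),G(c_j)]$ we have $c(z)>c_{j-1}=c_j/\rho$. Hence the sum in (4.1) is at least

$$
\frac B{\rho c^*}+\frac{I(g)}{\rho^2\lambda}\ge\frac B{\rho c^*}+\log N.
$$

Also $\log N\le I(g_0)/\lambda$, so $m(N,1)-\log N=O(\log(2/\lambda))$. There are finitely many possible values of $i$. We can therefore choose $C_1$ so that the right side of (4.1) is always at least $m(N,1)$.

Theorem 4 now applies with accuracy $1$ and $\delta\le k\lambda$. It gives a policy $\pi\in\Pi_{\mathrm H}(\mathcal Q)$ such that

$$
\inf_{\kappa\in\mathrm K_N}v(s,\pi,\kappa)\ge g/\lambda-B-D-3-k.\qquad∎
$$

### C.4 Proof of Item 2

**Lemma 2 (Tracking).** Let $N\ge2$, $\pi\in\Pi_{\mathrm H}(\mathcal Q)$ and $\kappa\in\mathrm K_{\mathrm H}$. Let $\tau\ge1$ be a stopping time such that, almost surely under $P_s^{\pi,\kappa}$, we have $L_t\le\log(N-1)$ for all $t<\tau$. Then some $\kappa'\in\mathrm K_N$ satisfies

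$$
v(s,\pi,\kappa')\le E_s^{\pi,\kappa}\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau\bar u(X_\tau)\Big].
$$

*Proof.* Call a history of length $t$ *live* if it has positive probability and $t<\tau$ on it. A live history has probability at least $1/(N-1)$. Hence the live histories of each length can be given distinct labels in $\{1,\dots,N-1\}$, with label $1$ at time $0$.

Prefixes of live histories are live, so maps $f_t$ can update these labels. Send every other history to the absorbing memory state $N$. On live histories, let $\kappa'$ copy $\kappa$. The law of the process up to $\tau$ is then unchanged.

In memory state $N$, we use the Markov projection of [17], by induction on $t$. Given the earlier rules, let $\phi$ be the conditional law of $A_t$ given $X_t=x$ and $\tau\le t$, whenever this event has positive probability. Then $\phi\in\bar{\mathcal Q}$. Choose $\kappa'_t(N,x)=p$ such that $E_{\phi,p}[r(x,A_0)+\gamma\bar u(X_1)]\le\bar u(x)$. It follows that

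$$
E_s^{\pi,\kappa'}\big[\mathbf 1\{\tau\le t\}\,(r_t+\gamma\bar u(X_{t+1})-\bar u(X_t))\big]\le0.
$$

Multiply by $\gamma^t$ and sum over $t$. ∎

*Proof of item 2.* For $z\in[G(c_{j-1}),G(c_j))$, put $c^-(z)=c_{j-1}$. Then $G(c^-(z))\le z$ and $c(z)\le\rho c^-(z)$. Hence $J(x):=\int_x^{g^*}dz/c^-(z)$ satisfies $J(g)\le\rho I(g)\le\lambda\log N$.

Set

$$
R=\log(n/\lambda^2),\qquad g'=g+\lambda c^*(kR+1).
$$

If $g'\ge g^*$, the claim follows from (3.4). Otherwise $J(g')\le J(g)-\lambda(kR+1)$, because $c^-\le c^*$. In particular $N\ge2$, and

$$
J(g')/\lambda+kR\le\log N-1\le\log(N-1).\tag{C.1}
$$

**The adversary.** Fix $\pi$. Set $y_0=g'$ and $y_{t+1}=y_t+\lambda c^-(y_t)\ell_t$, until the first time $\sigma$ at which $y_t\ge g^*$. Before $\sigma$, let $\kappa$ answer the decision of $\pi$ with a minimizer in (3.1) at the price $c^-(y_t)$. If $g^*<\bar g$, the model is silenceable, and $\kappa$ plays silently from $\sigma$ onward. If $g^*=\bar g$, its later play is arbitrary.

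Let $\tau_0$ be the first $t\ge1$ with $\ell_{t-1}>R$, and let $\zeta=\min\{\sigma,\tau_0\}$. Take $\tau=\zeta$ if $g^*=\bar g$, and $\tau=\tau_0$ otherwise.

**Its memory.** The sequence $y_t$ is nondecreasing. A step that stays within one interval $[G(c_{j-1}),G(c_j))$ has surprisal exactly $(J(y_t)-J(y_{t+1}))/\lambda$. At most $k$ steps leave such an interval, and each one completed before $\tau_0$ has surprisal at most $R$. Silent steps have no surprisal. Therefore $L_t\le J(g')/\lambda+kR$ for all $t<\tau$. By (C.1), Lemma 2 applies.

**Its payoff.** For $t<\zeta$, write $c=c^-(y_t)$. Then

$$
(\gamma y_{t+1}-y_t)/\lambda\le c\ell_t-y_t\le c\ell_t-G(c).
$$

By (3.1),

$$
E\big[r_t+(\gamma y_{t+1}-y_t)/\lambda\mid H_t\big]\le E\big[w_c(X_t)-w_c(X_{t+1})\mid H_t\big].
$$

Multiply by $\gamma^t\mathbf 1\{t<\zeta\}$ and sum. The price is constant on each of at most $k$ time intervals. With $W=D(1+c^*\log n)$, (A.2) and Fatou's lemma give

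$$
E\Big[\sum_{t<\zeta}\gamma^tr_t+\gamma^\zeta y_\zeta/\lambda\Big]\le g'/\lambda+kW.
$$

We now bound the part of the payoff in Lemma 2 that accrues from time $\zeta$ onward.

- If $\sigma<\tau_0$, it is at most $\gamma^\sigma(g^*/\lambda+D)\le\gamma^\zeta y_\zeta/\lambda+D$. This follows from Proposition 1 when $g^*=\bar g$, and from silent play otherwise.
- If $\tau_0\le\sigma$, it is at most $\gamma^{\tau_0}/\lambda$. Since $P(\ell_t>R)\le ne^{-R}=\lambda^2$, we have $E\gamma^{\tau_0}\le\lambda$.

Lemma 2 therefore gives $\kappa'\in\mathrm K_N$ with

$$
v(s,\pi,\kappa')\le g'/\lambda+kW+D+1=g/\lambda+O(\log(2/\lambda)).
$$

Since $\pi$ was arbitrary, the proof is complete. ∎

### C.5 Proofs of Corollaries 1.1 and 1.2

If $g^*=G(0)$, then $c^*=0$, and both corollaries follow from (3.4). Assume that $g^*>G(0)$. Then $I$ is finite and strictly decreasing on $(G(0),g^*]$.

*Corollary 1.1.* If $G(0)<g<V(\beta)$, then $I(g)>\beta$. Item 1 with small $\varepsilon$ gives $\liminf\lambda v_\gamma\ge g$. If $V(\beta)<g\le g^*$, then $I(g)<\beta$, and item 2 gives $\limsup\lambda v_\gamma\le g$. When either range of $g$ is empty, (3.4) supplies the corresponding bound.

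*Corollary 1.2.* By continuity of $G$ and minimality of $c^*$, we have $c(z)\uparrow c^*$ as $z\uparrow g^*$. Hence, for $g$ near $g^*$,

$$
\frac{g^*-g}{c^*}\le I(g)\le(1+\varepsilon)\frac{g^*-g}{c^*}.
$$

Apply item 1 with $g=g^*-(1+\varepsilon)c^*\lambda\log N_\gamma$, and item 2 with $g=g^*-(1+\varepsilon)^{-2}c^*\lambda\log N_\gamma$. Rescaling $\varepsilon$ gives the claim. ∎

## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

Write $\bar v=\bar v_\gamma^{\mathcal P}(s)$. Clearly $v_\gamma^{\mathcal P}(s)\le\bar v$. In a silenceable model, silent play prescribes the kernel at only one state at each time. It therefore extends to an adversary in $\mathrm K(\mathcal P)$, and $v_\gamma^{\mathcal P}(s)\le G(\infty)/\lambda+D$.

For the lower bound, we may assume $\gamma\ge1/2$. Put $z=\min\{\lambda\bar v,G(\infty)\}\le1$. By Proposition 2, there is $c>0$, independent of $\gamma$, with $G(c)\ge\min\{1,G(\infty)\}\ge z$. Let $B=C_1\log(2/\lambda)$. If $z-\lambda B<0$, the claim is trivial.

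Otherwise, run Policy 1 with the single price $c$ and the levels $z-\lambda B$ and $z$. As the continuation, follow $\Delta^s$ until $s$ is reached, and then start afresh a policy that guarantees $\bar v-1$.

A time shift of an adversary in $\mathrm K(\mathcal P)$ is again in $\mathrm K(\mathcal P)$. Since $(1-\gamma^t)/\lambda\le t$, the continuation guarantees $\bar v-1-D$. By item 1 of Proposition 3, the unrounded policy guarantees $z/\lambda-B-3-D$.

For large $C_1$, item 2 of Proposition 3 with $\rho=2$ gives $P(\tau<\infty,\ L_\tau<m(1,1))\le\lambda$. Theorem 4, applied to $\mathrm K(\mathcal P)\subset\mathrm K_1$, shows that some rounding loses at most $2$ more.

Time-homogeneous adversaries are also closed under time shifts, so the same lower bound holds for them. When $G(\infty)=\infty$, the matching upper bound is the trivial one. ∎

### D.2 Proof of Theorem 3

Fix $\eta>0$.

For the upper bound, let $b=\log(N-1)$, and let $\tau$ be the first time at which $L_t>b$. Given $\pi$, let $\kappa$ answer each decision before $\tau$ with an $\eta$-minimizer in (3.5) at $(X_t,b-L_t)$. Telescoping, and using $U(X_\tau,b-L_\tau)=\bar u(X_\tau)$, gives

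$$
E\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau\bar u(X_\tau)\Big]\le U(s,b)+\eta/\lambda.
$$

Lemma 2 converts $\kappa$ into an $N$-state adversary with the same bound.

For the lower bound, let $b=m(N,\varepsilon)$ and define $\tau$ in the same way. Because the model is revealing, $L_t$ agrees almost surely with a function of the history that does not depend on the adversary. Let $\bar\pi$ play an $\eta$-maximizer in (3.5) at $(X_t,b-L_t)$ before $\tau$, and a rule that guarantees $\bar u$ afterward.

Telescoping gives $v(s,\bar\pi,\kappa)\ge U(s,b)-\eta/\lambda$ for every $\kappa\in\mathrm K_{\mathrm H}$. Theorem 4 applies with $\delta=0$, so some rounding loses at most $\varepsilon$ against $\mathrm K_N$. Letting $\eta\downarrow0$ proves both bounds. ∎
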